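# Exact multiscale factorisations of the Poisson likelihood: a classification and two smoothness barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale likelihood methods for Poisson counts use a reparametrisation, tied to the Haar basis, in which the likelihood has one factor per parameter. This paper determines all continuous, one-to-one reparametrisations of $n$ Poisson intensities with this property. Those with scalar parameters are forests of elliptic coordinates, of which Haar trees are a special case. Vector parameters allow one further construction, a split into two orthogonal subspaces.

We then ask how much smoothness these factorisations can exploit. Consider $n$ counts on a regular dyadic grid in $d$ dimensions, with intensities in a $C^2$ ball and bounded away from zero. Over all independent priors on exact factorisations with parameters of bounded dimension, the best uniform posterior contraction rate in average Kullback-Leibler loss is $n^{-4/(2d+3)}$. For Haar factorisations it is $n^{-2/(d+2)}$. The lower bounds already hold for polynomial intensities of degree at most two.

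Finally, for a Poisson process, a complete multiresolution with $O(2^{jd})$ functions at level $j$ and uniform approximation order above one cannot supply the scores of a likelihood that factorises across levels.

**Keywords:** Wavelet, Poisson count data, likelihood factorisation, elliptic coordinates, Bayesian estimation, posterior contraction

## 1 Introduction

Wavelet shrinkage for Gaussian data combines two properties. Smooth functions have sparse coefficients, and the likelihood is a product over these coefficients. A posterior under independent priors can therefore be computed one coefficient at a time, in any orthogonal basis.

For Poisson counts, the second property is known for the Haar basis. Conditioning on sums along a binary tree produces one binomial factor per node (Kolaczyk, 1999; Timmermann and Nowak, 1999). Kolaczyk and Nowak (2004) characterise the one-parameter natural exponential families that factorise along such trees. In their Section 2.2 they leave open how far the construction extends, mentioning analogues of second generation wavelets. Jansen (2006) carries conditioning and Bayesian shrinkage over to arbitrary wavelets. As his Remark 3 explains, the price is that the likelihood is replaced by a pseudo-likelihood. The present paper asks whether that price has to be paid.

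Other approaches to smooth intensities go around the question. One direction transforms the counts towards normality (Anscombe, 1948; Fryzlewicz and Nason, 2004). A second fits polynomials on the cells of a selected partition (Willett and Nowak, 2007). A third averages shifted Pólya trees (Randrianarisoa, 2022), since the optimal rates known for a single tree concern smoothness at most one (Castillo, 2017).

We give three results.

1. Theorem 1 lists every exact factorisation of the likelihood of $n$ Poisson counts. No tree, locality or differentiability is assumed. There are continuous families beyond Haar.
2. Theorem 2 gives the best posterior contraction rate that independent priors on parameters of bounded dimension can reach over a $C^2$ class. The new factorisations improve on every Haar tree by a power of $n$. Further smoothness of the intensity brings no further gain.
3. Theorem 3 concerns a fixed, complete multiresolution of dyadic size for a Poisson process. If its uniform approximation order exceeds that of Haar, then even a factorisation into entire resolution levels is impossible.

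Some of the structures involved are known in other fields. Elliptic coordinates go back to Jacobi and Neumann. Trees of them classify separation of variables on spheres (Kalnins and Miller, 1986), and all such trees are limits of a single elliptic system (Schöbel and Veselov, 2015). The two constructions in Theorem 1 resemble the alternative between Reed-Solomon codes and dual pairs found by Mirandola and Zémor (2015). The obstruction in Theorem 3 is the one behind the Kato-Rosenblum theorem and its multivariate version (Voiculescu, 1979). Our proofs do not rely on these results. To our knowledge, the three theorems are new.

Section 2 presents the classification. Section 3 turns to Bayesian smoothing, and Section 4 to factorisation across levels. The proofs are collected in the appendix.

## 2 Exact factorisations

### 2.1 Definitions

Let $X_1,\dots,X_n$ be independent Poisson counts with intensity vector $\lambda\in(0,\infty)^n$. Products and functions of vectors are taken coordinatewise.

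An *exact factorisation* is a continuous, injective map $\theta=(\theta_1,\dots,\theta_K)\mapsto\lambda(\theta)$ on a product of non-empty open sets $\Theta_k\subset\mathbb R^{n_k}$, with $n_k\ge1$ and $\sum_k n_k=n$, such that

$$P_{\lambda(\theta)}(X=y)=\prod_{k=1}^K L_k(\theta_k;y)\qquad\text{for all }\theta\text{ and }y. \tag{1}$$

It is *scalar* if every $n_k=1$. Condition (1) is the likelihood independence of Barndorff-Nielsen (1978), and it makes independent priors produce independent posteriors. Unlike Kolaczyk and Nowak (2004), we do not require the factors to be conditional distributions of statistics.

Fix a reference intensity $\lambda^0$ and put $\langle v,w\rangle=\sum_i\lambda_i^0v_iw_i$. An orthogonal decomposition $\mathbb R^n=W_1\oplus\dots\oplus W_K$ into non-zero *blocks* is called *multiplicative* if $\langle vw,z\rangle=0$ whenever $v,w,z$ come from three different blocks. The name is borrowed from the theory of multiplicative orthogonal systems.

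**Lemma 1** *For every exact factorisation and every $\lambda^0$ in its range, there is a multiplicative decomposition with $\dim W_k=n_k$ such that*

$$\lambda(\theta)=\lambda^0\prod_{k=1}^K\bigl(1+w_k(\theta_k)\bigr), \tag{2}$$

*where $w_k$ is a homeomorphism onto an open subset of $W_k$. Conversely, for every multiplicative decomposition, (2) is an exact factorisation with parameters $w_k\in W_k$ near zero.*

### 2.2 Elliptic factorisations

A *forest* starts from a partition of $\{1,\dots,n\}$ into *roots*. Each root is partitioned into $r\ge1$ *children*. Each child with more than one element is an *inner node*, and is in turn partitioned into $r\ge2$ children. Roots and inner nodes are both called *nodes*.

At a node $B$ with children $B_1,\dots,B_r$, choose *knots* $\gamma_1<\dots<\gamma_r$. The order of the children is free. Write

$$\Lambda_b=\sum_{i\in B_b}\lambda_i,\qquad N_b=\sum_{i\in B_b}X_i,\qquad G(u)=\sum_{b=1}^r\frac{\Lambda_b}{u-\gamma_b}.$$

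The *elliptic coordinates* at $B$ are the solutions of

$$G(u)=1\quad\text{at a root},\qquad G(u)=0\quad\text{at an inner node}. \tag{3}$$

There is one solution in each gap $(\gamma_b,\gamma_{b+1})$. A root has one more, in $(\gamma_r,\infty)$. We also write $\gamma$ for the function on $B$ that equals $\gamma_b$ on $B_b$.

**Proposition 1** *For every forest and choice of knots, the elliptic coordinates map $(0,\infty)^n$ homeomorphically onto the product of their $n$ intervals. They form a scalar exact factorisation. The factor of a coordinate $u$ is proportional to*

$$e^{-u}\prod_{b=1}^r|u-\gamma_b|^{N_b}\quad\text{at a root},\qquad \prod_{b=1}^r|u-\gamma_b|^{N_b}\quad\text{at an inner node}. \tag{4}$$

*If $u^0$ is its value at $\lambda^0$, then its block is the line spanned by $1_B/(u^0-\gamma)$.*

We call these *elliptic factorisations*, and their blocks *elliptic lines*.

A root with one child and knot $0$ gives the Poisson factor of a total count. An inner node with knots $0$ and $1$ gives the binomial factor $u^{N_1}(1-u)^{N_2}$. If all roots have one child and all inner nodes have two, we speak of a *Haar factorisation*. Its cells need not be intervals or have equal sizes.

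At the other extreme is a single root with $n$ children. Its coordinates are the eigenvalues of $\operatorname{diag}(\gamma)+\sqrt\lambda\sqrt\lambda^{\,T}$, so the Poisson likelihood factorises exactly over these eigenvalues.

### 2.3 The classification

For a node $B$, let $E_B$ consist of the vectors that vanish outside $B$, are constant on its children, and are orthogonal to $1$ if $B$ is an inner node. These spaces form an orthogonal decomposition of $\mathbb R^n$.

**Theorem 1** *(a) The multiplicative decompositions are exactly those obtained as follows.*

1. *Choose a forest.*
2. *At each node, split $E_B$ either into the elliptic lines of some choice of knots, or into two arbitrary orthogonal subspaces.*
3. *Group the resulting pieces into blocks in any way.*

*(b) After a continuous, one-to-one change of each parameter separately, every scalar exact factorisation is a restriction of an elliptic factorisation.*

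Together with Lemma 1, part (a) describes all exact factorisations.

### 2.4 Thresholding and reconstruction

Every elliptic factorisation supports the usual threshold scheme.

1. Solve (3) for a reference intensity, for instance a constant, to obtain default values $u^0$.
2. Maximise each factor (4) over its interval, allowing boundary values.
3. Keep the maximiser if it raises the logarithm of that factor by more than a threshold. Otherwise keep $u^0$.
4. Reconstruct the intensities from (2).

By (1), this maximises the full log-likelihood, penalised by the threshold times the number of coordinates that differ from their defaults.

## 3 Bayesian smoothing with independent priors

### 3.1 A single wavelet coefficient

Any one wavelet coefficient can be treated exactly, whatever the wavelet family.

**Corollary 1** *Let $\phi\in\mathbb R^n$ have entries of both signs. There is a scalar exact factorisation of all of $(0,\infty)^n$ with a parameter $\beta$ that has the same sign as $\sum_i\phi_i\lambda_i$, and whose factor is $\prod_i(1+\beta\phi_i)^{X_i}$.*

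*If $\beta$ is a priori independent of the other parameters, the Bayes factor of a slab $\pi$ against the hypothesis $\sum_i\phi_i\lambda_i=0$ is*

$$\int\prod_i(1+\beta\phi_i)^{X_i}\,\pi(d\beta).$$

*It does not depend on the prior of the other parameters. Its expectation is one at every intensity that satisfies the hypothesis.*

Such products are familiar from dual likelihood (Mykland, 1995) and from inference by betting (Waudby-Smith and Ramdas, 2024). Here they are factors of the ordinary likelihood. Theorem 1 restricts which coefficients can be treated in this way simultaneously. We now measure the cost of that restriction.

### 3.2 The best contraction rate

Let $n=N^d$ with $N$ a power of two. Let $x_1,\dots,x_n$ be the midpoints of the cubes of side $1/N$ in $[0,1]^d$, and suppose that $X_i$ has intensity $f(x_i)$.

Let $\mathcal F$ be the class of $C^2$ functions with $1\le f\le2$ whose first and second partial derivatives are at most $2$ in absolute value. Writing $x=(x^{(1)},\dots,x^{(d)})$, define the small subclass

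$$\mathcal T=\{1+sp:\ 0\le s\le1,\ p\in\mathcal P\},\qquad \mathcal P=\{x^{(1)},\dots,x^{(d)},\,|x|^2/d\}.$$

We identify functions with their vectors of grid values, and use the loss

$$\mathrm{KL}(f,\lambda)=\frac1n\sum_i\Bigl(f_i\log\frac{f_i}{\lambda_i}-f_i+\lambda_i\Bigr).$$

A *product prior* $\Pi$ is a probability measure under which $\theta_1,\dots,\theta_K$ are independent. Its marginals are arbitrary and may be point masses. Both the factorisation and the prior may depend on $n$, but not on the data.

**Theorem 2** *Fix $d\ge1$ and $n_*\ge1$. There are $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(a) Take any exact factorisation with $\max_kn_k\le n_*$ whose range contains $\mathcal T$, and any product prior. Then some $f\in\mathcal T$ satisfies*

$$E_f\,\Pi\bigl(\mathrm{KL}(f,\lambda)\ge c\,n^{-4/(2d+3)}\,\big|\,X\bigr)\ge\frac1{16}.$$

*(b) There are an elliptic factorisation and a product prior such that*

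$$\sup_{f\in\mathcal F}E_f\int\mathrm{KL}(f,\lambda)\,\Pi(d\lambda\mid X)\le C\,n^{-4/(2d+3)}.$$

*(c) If only Haar factorisations are allowed, then (a) and (b) hold with the rate $n^{-2/(d+2)}$.*

Leaving Haar thus improves the rate from $n^{-2/3}$ to $n^{-4/5}$ for signals, and from $n^{-1/2}$ to $n^{-4/7}$ for images. The classical rate for two derivatives is $n^{-4/(d+4)}$, and it is reached only for $d=1$. Since $\mathcal T$ consists of polynomials, the lower bound also applies to much smoother classes.

### 3.3 Sparsity

The lower bound has two ingredients. In both, $\lambda^0=1$, so that the norm is Euclidean. We write $P_k$ for the orthogonal projection onto $W_k$.

The first ingredient bounds the spread of any product posterior from below by the ideal risk of keeping or killing each block.

**Lemma 2** *Let $p\in[0,1]^n$, and let the range of an exact factorisation contain $\lambda^s=1+sp$ for $0\le s\le1$. For every product prior there is an $s\in[0,1]$ with*

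$$E_{\lambda^s}\,\Pi\Bigl(n\,\mathrm{KL}(\lambda^s,\lambda)\ge c\sum_k\min(\|P_kp\|^2,1)\,\Big|\,X\Bigr)\ge\frac1{16},$$

*where $c>0$ is an absolute constant.*

The second limits the sparsity of quadratic functions.

**Proposition 2** *Let $V$ be spanned by $m\ge1$ lines of an elliptic factorisation. If $\varepsilon\ge1/N$ and $\sum_{p\in\mathcal P}\operatorname{dist}(p,V)^2\le n\varepsilon^2$, then*

$$m\,\varepsilon^{d-1/2}\ge c,$$

*where $c>0$ depends only on $d$. For a Haar factorisation, $m\,\varepsilon^d\ge c$.*

The exponent has a geometric meaning. Projecting the coordinate functions onto $V$ replaces each grid point by an approximation. For Haar, the approximations take $O(m)$ values. In general they lie on curves. The proof shows that if $|x|^2$ is well approximated too, then a fixed fraction of them lie on $O(m)$ arcs of length $O(\sqrt\varepsilon)$. The optimal prior accordingly uses boxes of length $\sqrt\varepsilon$ and width $\varepsilon$.

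## 4 Factorisation across levels

Theorem 2 does not cover blocks of unbounded dimension. With such blocks, polynomials of any degree can be separated from their orthogonal complement on each cell of one prescribed partition. One might therefore hope for a smooth wavelet model with one likelihood factor per resolution level.

Consider a Poisson process on $[0,1]^d$ with bounded, positive intensity $f(\theta)$. Here $\theta=(\theta_1,\theta_2,\dots)$ has finitely many non-zero entries, $\theta_j$ ranges over a neighbourhood of zero in $\mathbb R^{m_j}$, and $f(0)=1$. The log-likelihood is $\int\log f\,dX-\int f$. We say that it *factorises across levels* if $\log f(\theta)$ and $\int f(\theta)$ are both sums of functions of the single parameters $\theta_j$.

Assume that $f$ is differentiable at zero in each $\theta_j$, in the supremum norm. The range $W_j$ of that derivative is the space of *scores* at level $j$. Put $V_0=\{0\}$ and $V_j=W_1+\dots+W_j$. Let $\varepsilon_j$ be the largest distance to $V_j$, in the supremum norm, among the $2d$ functions $\cos2\pi x^{(a)}$ and $\sin2\pi x^{(a)}$.

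**Theorem 3** *In this setting, suppose that the likelihood factorises across levels and that $\bigcup_jV_j$ is dense in $L^2([0,1]^d)$. Then*

$$\sum_{j\ge1}m_j^{1/d}\,\varepsilon_{j-1}=\infty.$$

*In particular, if $m_j=O(2^{jd})$, then $\varepsilon_j=O(2^{-js})$ is impossible for every $s>1$.*

The dyadic Haar model has $\varepsilon_j=O(2^{-j})$, so the exponent is sharp. The theorem rules out, as spaces $V_j$, the scaling spaces of Daubechies wavelets with two or more vanishing moments, of the CDF 2,2 basis, and of piecewise linear multiwavelets. It uses no assumption on filters, supports or translation invariance.

**Remark 1** There is no conflict with Theorem 2(b). That factorisation is designed for one resolution and changes with $n$. Theorem 3 concerns a single system that has to approximate well at all resolutions.

## 5 Conclusions and directions for further research

Exact likelihood factorisation for Poisson counts is not confined to Haar trees. All the alternatives are described by Theorem 1, and they give a polynomial gain in posterior contraction. They do not reproduce the Gaussian situation, however. With independent priors on parameters of bounded dimension, the gain stops at $n^{-4/(2d+3)}$. For a fixed, complete multiresolution of dyadic size, the uniform approximation order stops at one. A method that works coefficient by coefficient in a smoother multiresolution, such as that of Jansen (2006), cannot rest on an exact factorisation.

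These results do not bound the risk of pseudo-likelihood methods themselves. Nor do they cover redundant transforms, dependent priors, or forests chosen from the data. The last of these suggests a further problem: to select the forest and its knots adaptively at moderate computational cost.

## Appendix: proofs

Constants $c,C>0$ may change from line to line. They depend at most on $d$ and $n_*$.

**Proof of Lemma 1.** Take $y=0$ in (1), and then the unit vectors. This shows that $\sum_i\lambda_i$ is a sum, and each $\lambda_i$ a product, of functions of the single parameters. Let $w_k(\theta_k)$ be the value of $\lambda/\lambda^0-1$ when all other parameters have their reference values. Then (2) holds, and

$$\sum_i\lambda_i(\theta)=\langle1,1\rangle+\sum_k\langle w_k,1\rangle. \tag{5}$$

Expand (2) with the parameters outside a set $S$ at their reference values. Induction on $|S|$ gives $\langle\prod_{k\in S}w_k,1\rangle=0$ for $|S|\ge2$.

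Let $W_k$ be the span of the values of $w_k$. The cases $|S|=2,3$ show that these spaces are orthogonal and that their triple products vanish. Since $w_k$ is continuous and injective, invariance of domain gives $\dim W_k\ge n_k$. As $\sum_kn_k=n$, equality holds, and $w_k$ is an open map.

Conversely, take a multiplicative decomposition. A product of vectors from $W_j$ and $W_k$, with $j\ne k$, is orthogonal to all other blocks. By induction,

$$\prod_{k\in S}w_k\in\bigoplus_{k\in S}W_k\qquad(S\neq\emptyset). \tag{6}$$

This product is orthogonal to every block outside $S$, which gives (5) and hence (1). The map (2) is injective near zero because its derivative there is invertible. □

**Proof of Proposition 1.** In each gap, $G$ decreases from $+\infty$ to $-\infty$. To the right of $\gamma_r$ it decreases from $+\infty$ to $0$, and to the left of $\gamma_1$ it is negative. This locates the solutions of (3). At a root,

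$$1-G(z)=\frac{\prod_{k=1}^r(z-u_k)}{\prod_{b=1}^r(z-\gamma_b)}.$$

Taking residues and expanding at infinity gives

$$\Lambda_b=\frac{\prod_k|u_k-\gamma_b|}{\prod_{b'\ne b}|\gamma_{b'}-\gamma_b|},\qquad \sum_b\Lambda_b=\sum_ku_k-\sum_b\gamma_b. \tag{7}$$

At an inner node with total $\Lambda$, we have $G(z)/\Lambda=\prod_{k=1}^{r-1}(z-u_k)/\prod_b(z-\gamma_b)$. The first formula of (7) then holds with $\Lambda_b/\Lambda$ on the left.

Conversely, any $u_k$ in the stated intervals produce positive coefficients in these partial fraction expansions. At an inner node the coefficients sum to one. Each $\lambda_i$ is the product of these quantities along its path in the forest. This proves the homeomorphism and (4).

Changing one coordinate from $u^0$ to $u$ multiplies the intensity on $B$ by

$$\frac{u-\gamma}{u^0-\gamma}=1+\frac{u-u^0}{u^0-\gamma}, \tag{8}$$

and leaves it unchanged elsewhere. This identifies the block. □

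**Proof of Theorem 1.** We first check that the construction in (a) is multiplicative. Take vectors from three different pieces. If all three belong to one node, that node is elliptic, and Proposition 1 and Lemma 1 apply. If two of the nodes are disjoint, the product is zero. Otherwise the lowest node is an inner node, and the vectors from higher nodes are constant on it. What remains is one vector orthogonal to $1$, or two orthogonal vectors. So the triple product vanishes, and grouping preserves this by trilinearity.

For the converse, pass to a multiplicative refinement with the largest possible number of blocks. It suffices to show that its blocks are the pieces of a forest.

*Step 1: irreducibility.* For $j\ne k$ and $w\in W_j$, define a self-adjoint operator on $W_k$ by $T_k(w)v=P_k(wv)$, with $P_k$ the orthogonal projection. By (6),

$$wv=T_k(w)v+T_j(v)w\qquad(w\in W_j,\ v\in W_k). \tag{9}$$

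Suppose that a proper non-zero subspace of $W_k$ were invariant under all the $T_k(w)$. Splitting $W_k$ into that subspace and its complement would give a finer multiplicative decomposition. So there is no such subspace. Consequently, a self-adjoint operator that commutes with all the $T_k(w)$ is scalar.

Say that $j$ *acts on* $k$ if $T_k(w)$ is non-scalar for some $w\in W_j$.

*Step 2: at most one block acts on $k$.* Let $j,l,k$ be distinct, with $w\in W_j$ and $w'\in W_l$. Write $ww'=\tilde w+\tilde w'$, where $\tilde w\in W_j$ and $\tilde w'\in W_l$. Computing $P_k(ww'v)$ in three ways with (9) gives

$$T_k(w)T_k(w')=T_k(w')T_k(w)=T_k(\tilde w)+T_k(\tilde w'). \tag{10}$$

Let $\mathcal A_j$ be the unital algebra generated by $T_k(W_j)$. These algebras are closed under adjoints, and different ones commute. Let $\tau$ be the trace on $W_k$, normalised by $\tau(I)=1$.

Take a self-adjoint $Y\in\mathcal A_l$ and project it orthogonally onto $\mathcal A_j$, in the trace inner product. This projection commutes with taking adjoints and with left and right multiplication by $\mathcal A_j$. The image of $Y$ is therefore self-adjoint and commutes with $\mathcal A_j$. Being in $\mathcal A_j$, it also commutes with the other algebras. So it is the scalar $\tau(Y)I$, and

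$$\tau(ZY)=\tau(Z)\tau(Y)\qquad(Z\in\mathcal A_j).$$

The same holds with $j$ and $l$ interchanged.

Now let $Z$ and $Y$ be the traceless parts of $T_k(w)$ and $T_k(w')$. By (10), $ZY=Z'+Y'$ with $Z'\in\mathcal A_j$ and $Y'\in\mathcal A_l$. Hence

$$\tau(Z^2)\tau(Y^2)=\tau\bigl(ZY(Z'+Y')\bigr)=\tau(ZZ')\tau(Y)+\tau(Z)\tau(YY')=0.$$

So $j$ and $l$ cannot both act on $k$.

*Step 3: pairs of blocks.* Suppose that $j$ does not act on $k$, so that $T_k(w)=\chi(w)I$ for a linear functional $\chi$ on $W_j$. For $w,w'\in W_j$ and $v,v'\in W_k$, equation (9) gives

$$\langle wv,w'v'\rangle=\chi(w)\chi(w')\langle v,v'\rangle+\langle T_j(v)w,T_j(v')w'\rangle.$$

The left side is symmetric in $v$ and $v'$. Thus the operators $T_j(v)$, $v\in W_k$, commute with each other. By (10) they also commute with the operators coming from other blocks, so they are scalar. Acting is therefore a symmetric relation.

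By Steps 1 and 2, each block of dimension at least two has exactly one *partner* that acts on it. The partner also has dimension at least two. Lines have no partners.

Define the support of a block as the union of the supports of its vectors. Partners $W_j$ and $W_k$ have the same support. To see this, suppose that $i$ lies only in the support of $W_j$, and let $\mathbf e_i$ be the unit vector at $i$. Evaluating (9) at $i$ shows that $T_j(v)P_j\mathbf e_i=0$ for all $v\in W_k$. The other blocks give scalar operators, so $P_j\mathbf e_i$ spans an invariant line. This contradicts Step 1.

For two blocks that are not partners, write $T_k(w)=\chi(w)I$ and $T_j(v)=\chi'(v)I$. Then (9) becomes

$$\bigl(w-\chi(w)\bigr)\bigl(v-\chi'(v)\bigr)=\chi(w)\chi'(v).$$

There are two cases.

- (i) One of the functionals is zero. Then every vector of one block is constant on the support of the other.
- (ii) Neither is zero. If $\chi'(v)\ne0$, then $v-\chi'(v)$ vanishes nowhere, so $\chi(w)=0$ forces $w=0$. Thus $W_j$ is a line, and likewise $W_k$. The identity $wv=\chi(w)v+\chi'(v)w$ shows that their generators have the same support. On that support, $\chi(w)/w+\chi'(v)/v=1$.

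*Step 4: the forest.* By Step 3, any two supports are disjoint or nested. If the support of $W_k$ is strictly contained in that of $W_j$, then we are in case (i). The vectors of $W_j$ are constant, and not all zero, on the smaller support. Orthogonality then gives $W_k\perp1$.

Take the maximal supports as roots. The children of a support $B$ are the maximal supports strictly inside it, together with the remaining singletons. Every block with support $B$ lies in $E_B$. Since all blocks together span $\mathbb R^n$, those with support $B$ span $E_B$.

If the line of $1_B$ is one of several blocks at a root $B$, assign it to a new root whose only child is $B$. Roots with one child are elliptic. At every other node $B$, no block now consists of constants on $B$, so case (i) does not occur between its blocks. If two partners occur at $B$, there is no third block, because case (ii) involves only lines. This gives the split into two subspaces.

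Otherwise all blocks at $B$ are lines, with generators $\psi_k$ that are non-constant and nowhere zero on $B$. Put $\gamma=1/\psi_1$. By (ii), each $\psi_k$ is proportional to $1_B/(u_k-\gamma)$, and the $u_k$ are distinct. The function $\gamma$ takes different values on different children, since $E_B$ separates the children. Use these values as knots, and form $G$ at $\lambda^0$.

At an inner node, $\psi_k\perp1$ says that $G(u_k)=0$. At a root, orthogonality gives

$$0=\Bigl\langle\frac{1_B}{u_j-\gamma},\frac{1_B}{u_k-\gamma}\Bigr\rangle=\frac{G(u_j)-G(u_k)}{u_k-u_j}.$$

So $G$ takes a common value $\kappa$ at $r$ points. As $G$ has only $r-1$ zeros, $\kappa\ne0$. Multiplying the knots and the $u_k$ by $\kappa$ gives $G(u_k)=1$. This proves (a).

For (b), the blocks are lines, so no refinement is needed and all nodes are elliptic. Thus $w_k=t_k(\theta_k)1_B/(u_k-\gamma)$ with $t_k$ continuous and injective. Positivity of $1+w_k$ keeps $u_k+t_k$ in the interval of $u_k$. Comparing (2) with (8) completes the proof. □

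**Proof of Corollary 1.** Let the support of $\phi$ be an inner node. Its children are the level sets of $\phi$, with knots $1/\phi_i$. Complete the forest arbitrarily. At this node, $G(0)=-\sum_i\phi_i\lambda_i$.

Let $u$ be the coordinate in the gap containing zero, and put $\beta=-u$. Since $G$ decreases in this gap, $\beta$ has the stated sign. The factor follows from (4), and all other factors cancel from the Bayes factor. Finally, $E\prod_i(1+\beta\phi_i)^{X_i}=\exp(\beta\sum_i\phi_i\lambda_i)$. □

**Proof of Lemma 2.** Use $h_k=\log(1+w_k)$ as the parameter of block $k$. Let $h_k^s$ be its value at $\lambda^s$, and put $\delta_k=h_k-h_k^s$. Since $\log\lambda$ and the total intensity are additive over blocks,

$$n\,\mathrm{KL}(\lambda^s,\lambda)=\sum_kD_k,\qquad D_k=\sum_i\lambda_i^s\bigl(e^{\delta_{k,i}}-1-\delta_{k,i}\bigr).$$

Fix a block and drop its index. As $1\le\lambda^s\le2$, we have $D\ge e^{-1}\min(\|\delta\|^2,1)$, and $D\le2$ if $\|\delta\|\le1$. If $\pi$ is the prior of $h$, then its posterior is proportional to $L\,d\pi$, where

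$$L(h)=\exp\bigl(\langle X-\lambda^s,\delta\rangle-D\bigr),\qquad E_{\lambda^s}L(h)=1.$$

*Step 1: the curve $s\mapsto h^s$.* By (2) and (6),

$$e^{h^s}-1\in W,\qquad \lambda^se^{-h^s}-1\in W^\perp. \tag{11}$$

So $e^{h^s}-1$ is the unique critical point in $W$ of $\sum_i\{\lambda_i^s\log(1+w_i)-w_i\}$, whose Hessian is negative definite. By the implicit function theorem, the curve is smooth. Differentiating (11) at $s=0$ gives $\dot h^0=Pp$.

Put $v=\|\dot h\|$ and $y=\ddot h+\dot h^2$. The second derivatives of the two vectors in (11) are $e^hy$ and $e^{-h}(2\lambda^s\dot h^2-2p\dot h-\lambda^sy)$. They are orthogonal, so

$$\|y\|^2\le\langle\lambda^sy,y\rangle=\langle y,\,2\lambda^s\dot h^2-2p\dot h\rangle\le\|y\|(4v^2+2v).$$

Hence

$$\|\ddot h\|\le5v(1+v). \tag{12}$$

Blocks with $Pp=0$ contribute nothing to the claimed bound, so assume $Pp\ne0$. Set $\omega=\|Pp\|/(1+\|Pp\|)$. By (12), the derivative of $\log\{v/(1+v)\}$ is at most $5$ in absolute value. Therefore $v/(1+v)\ge e^{-5}\omega$ on $[0,1]$.

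*Step 2: the prior cannot favour most points of the curve.* Consider an interval that starts at $s_0$ and has length $1/\{25(1+v_0)\}$, where $v_0=v(s_0)$. As long as $v\le3v_0/2$, inequality (12) gives $\|\ddot h\|\le12v_0(1+v_0)$. By continuity, $\dot h$ stays within $v_0/2$ of its initial value throughout the interval.

The corresponding arc has length below $1/2$, and it advances in its initial direction with speed at least $v_0/2$. Put $r=\kappa\omega$ with $0<\kappa\le1/2$. The fraction of the interval that the curve spends in any ball of radius $r$ is at most

$$\frac{4r}{v_0}\cdot25(1+v_0)\le C_1\kappa,\qquad C_1=100e^5.$$

Let $\mathbb B_r^s$ be the ball of radius $r$ around $h^s$, and let $U$ be the union of these balls over the interval. Then $U\subset\mathbb B_1^s$ for every $s$ in the interval. By Fubini's theorem, the average of $\pi(\mathbb B_r^s)$ over the interval is at most $C_1\kappa\,\pi(U)$. So on at least three quarters of the interval,

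$$\pi(\mathbb B_r^s)\le4C_1\kappa\,\pi(\mathbb B_1^s). \tag{13}$$

Finitely many consecutive intervals of this kind cover $[0,1]$, except for a remainder of length at most $1/25$. Thus (13) holds on a set of measure at least $1/2$.

*Step 3: the posterior.* Fix such an $s$. If $\pi(\mathbb B_1^s)=0$, the posterior mass of $\mathbb B_r^s$ is zero. Otherwise we use the standard lower bound on the marginal likelihood (Ghosal, Ghosh and van der Vaart, 2000). Let $\bar\delta$ be the $\pi$-average of $\delta$ over $\mathbb B_1^s$. Jensen's inequality gives

$$\int L\,d\pi\ge\pi(\mathbb B_1^s)\exp\bigl(\langle X-\lambda^s,\bar\delta\rangle-2\bigr).$$

The inner product has mean zero and variance at most $2$. So the right side is at least $e^{-5}\pi(\mathbb B_1^s)$ with probability at least $3/4$. By Markov's inequality, $\int_{\mathbb B_r^s}L\,d\pi\le4\pi(\mathbb B_r^s)$ with probability at least $3/4$.

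With probability at least $1/2$, the posterior mass of $\mathbb B_r^s$ is therefore at most $16e^5C_1\kappa$. Choose $\kappa$ to make this equal to $1/2$.

*Step 4: summation.* Draw $s$ uniformly, then the data, and then a parameter from the posterior. By Steps 2 and 3, each event $\mathcal E_k=\{D_k\ge e^{-1}\kappa^2\omega_k^2\}$ has probability at least $1/8$. The variable $\sum_k\omega_k^21_{\mathcal E_k}/\sum_k\omega_k^2$ lies in $[0,1]$ and has mean at least $1/8$. It is thus at least $1/16$ with probability at least $1/16$. The same is then true for some fixed $s$. Since $\omega_k^2\ge\min(\|P_kp\|^2,1)/4$, the lemma follows. □

The proof of Proposition 2 must hold for arbitrarily clustered knots. The following Whitney-type decomposition takes care of this.

**Lemma 3** *Let $U\subset\mathbb R$ have $m\ge1$ points. The line can be cut at fewer than $10m$ points, including those of $U$, so that every resulting open interval $J$ has the following property. There is a $z\in U$ such that, with $\kappa_1(t)=(t-z)^{-2}$ and $\kappa_2(t)=1$, each $u\in U$ has a type $\sigma\in\{1,2\}$ and a weight $\omega_u>0$ satisfying*

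$$\tfrac19\,\omega_u\kappa_\sigma(t)\le(t-u)^{-2}\le\omega_u\kappa_\sigma(t)\qquad(t\in J).$$

**Proof.** Cut at the points of $U$ and at the midpoints of the gaps between them. Consider a piece $(z,z+\rho)$ to the right of $z\in U$, where $\rho$ is half a gap or infinite. Pieces to the left are treated symmetrically.

Call an integer $i$ *active for $z$* if $2^i<\rho$ and $2^i\le z-u<2^{i+1}$ for some $u\in U$. Cut at $z+2^i$ for every active $i$, and let $J$ be one of the resulting intervals.

The point $z$ has type 1. For $u>z$, the distance $|t-u|$ varies by a factor at most two on $J$, so $u$ has type 2. Now let $2^i\le z-u<2^{i+1}$. If $t-z\ge2^i$ throughout $J$, then $t-z\le t-u\le3(t-z)$, and $u$ has type 1. Otherwise $t-z\le2^i$ throughout $J$, and $u$ has type 2.

It remains to count the cuts. Fix $i$, and choose one interval $[u,z]$ as above for each $z$ for which $i$ is active. These intervals are disjoint, because the gap to the right of each such $z$ exceeds $2^{i+1}$. Each has length at least $2^i$ and consists of gaps shorter than $2^{i+1}$. The number of active pairs is therefore at most

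$$\sum_{\text{gaps }g}|g|\sum_{i:\,2^{i+1}>|g|}2^{-i}\le4(m-1).$$

Counting both sides, there are at most $2m-1+8(m-1)<10m$ cuts. □

**Proof of Proposition 2.** Project the $d$ coordinate functions onto $V$, and let $g_i\in\mathbb R^d$ be the value of the projection at $i$. Then $\sum_i|x_i-g_i|^2\le n\varepsilon^2$. We use two counting facts.

- At most $n/100$ indices have $|x_i-g_i|>10\varepsilon$.
- As $\varepsilon\ge1/N$, a ball of radius $11\varepsilon$ contains at most $Cn\varepsilon^d$ grid points.

In the Haar case, the vectors of $V$ are combinations of indicators of at most $2m$ sets, which are pairwise nested or disjoint. So $g$ takes at most $2m+1$ values, and the two facts give $m\varepsilon^d\ge c$. We turn to the general case.

*Step 1: reduction to a single root.* Let the inner node $B'$, with knots $\gamma'_a$, be the child of $B$ with knot $\gamma_b$. Remove $B'$ and attach its children to $B$, with knots $\gamma_b+\delta\gamma'_a$. As $\delta\to0$, the new function $G_\delta$ tends to $G_B$ away from the old knots, while $\delta G_\delta(\gamma_b+\delta u)\to G_{B'}(u)$. The solutions of (3) are simple. It follows that the new elliptic lines tend to those of $B$ and $B'$.

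Similarly, the lines of two roots are limits of those of one merged root, in which the knots of the second are shifted by $1/\delta$. Repeating these operations, every system of elliptic lines is a limit of systems with one root and $n$ children. After doubling $\varepsilon$, we may assume that the given system is of this kind. We may also assume $\varepsilon\le1/2$ and $m\le n/576$, since otherwise the claim is immediate.

*Step 2: the consequence of approximating $|x|^2$.* The lines have unit generators $\psi_k(i)=a_k/(u_k-\gamma_i)$ with $a_k>0$. By (3), $\langle\psi_k,1\rangle=a_k$. Expanding the constant vector and using partial fractions, we obtain

$$\sum_{k=1}^n\frac{a_k^2}{u_k-\gamma_i}=1,\qquad \psi_k\psi_j=\frac{a_k\psi_j-a_j\psi_k}{u_k-u_j}\quad(j\ne k). \tag{14}$$

Let $S$ index the $m$ lines that span $V$, and put $\xi_k=\sum_i\psi_k(i)x_i\in\mathbb R^d$. Define

$$R(t)=\sum_{k\in S}\frac{a_k\xi_k}{u_k-t},\qquad A(t)=\sum_{k\in S}\frac{|\xi_k|^2}{u_k-t},\qquad F(t)=\sum_{k\in S}\frac{a_k^2}{u_k-t}.$$

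Then $g_i=R(\gamma_i)$, and $A$ and $F$ are non-decreasing between their poles. For $j\notin S$, equation (14) gives

$$\langle x\cdot g,\psi_j\rangle=R(u_j)\cdot\xi_j-a_jA(u_j),$$

where the dot is the inner product of $\mathbb R^d$. The vector $x\cdot g=|x|^2-x\cdot(x-g)$ is within $C\sqrt n\,\varepsilon$ of $V$. Also $\sum_{j\notin S}|\xi_j|^2\le n\varepsilon^2$. Consequently,

$$\sum_{j\notin S:\ |R(u_j)|\le2\sqrt d}a_j^2A(u_j)^2\le Cn\varepsilon^2. \tag{15}$$

*Step 3: grouping the knots.* Apply Lemma 3 to $\{u_k:k\in S\}$. Make further cuts at the real zeros of the rational function $|R|^2-4d$, of which there are at most $2m$. This leaves at most $12m$ intervals. Retain those on which $|R|<2\sqrt d$. A knot outside the retained intervals is a cut point or has $|x_i-g_i|\ge1$. There are at most $12m+n/4$ such knots.

Put $q=\lfloor n/(576m)\rfloor$. In each retained interval, arrange the knots in increasing order into *runs* of $11q$ knots, leaving fewer than $11q$ unused. The runs contain at least $n-n/4-144mq\ge n/2$ knots. Their number is at least $n/(22q)$ and at most $Cm$.

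For each run, let $\mathcal S$ be the sum of $a_j^2A(u_j)^2$ over the $u_j$ in its convex hull. These hulls are disjoint. By (15), at least half of the runs satisfy

$$\mathcal S\le Cq\varepsilon^2. \tag{16}$$

Fix such a run and divide it into eleven consecutive groups of $q$ knots, with convex hulls $I_1,\dots,I_{11}$. Write $\Delta_bA$ and $\Delta_bF$ for the increments over $I_b$.

*Step 4: a bound on products of increments.* For $2\le b\le10$, let $H$ be the convex hull of $I_{b-1}\cup I_b\cup I_{b+1}$. Put $F_H(t)=\sum_{u_j\notin H}a_j^2/(u_j-t)$. Since $H$ contains no $u_k$ with $k\in S$, we have $F_H'\ge F'$ on $H$. So $F_H$ is increasing on $H$, with an increment of at least $\Delta_bF$ over $I_b$. Hence $|1-F_H|\ge\Delta_bF/2$ on all of $I_{b-1}$ or on all of $I_{b+1}$. Orthonormality and (14) give

$$\sum_{u_j\in H}a_j^2=\Bigl\|\sum_{u_j\in H}a_j\psi_j\Bigr\|^2=\sum_i\bigl(1-F_H(\gamma_i)\bigr)^2\ge\frac q4(\Delta_bF)^2. \tag{17}$$

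Take $b_-<b<b_+$ in $\{2,4,6,8,10\}$. By monotonicity, $|A|\ge\Delta_bA/2$ on the part of the run's hull to the left of $I_b$, or on the part to its right. Apply (17) at $b_-$ or at $b_+$ accordingly. Together with (16), this yields

$$\Delta_bA\cdot\min(\Delta_{b_-}F,\Delta_{b_+}F)\le4\sqrt{\mathcal S/q}\le C\varepsilon. \tag{18}$$

*Step 5: one group has a short image.* Use the types and weights of Lemma 3 for the interval containing the run. Let $\alpha_\sigma$ and $\beta_\sigma$ be the sums of $\omega_{u_k}|\xi_k|^2$ and of $\omega_{u_k}a_k^2$ over the $k\in S$ of type $\sigma$. By that lemma and the Cauchy-Schwarz inequality,

$$A'\ge\tfrac19\alpha_\sigma\kappa_\sigma,\qquad F'\ge\tfrac19\beta_\sigma\kappa_\sigma,\qquad |R'|\le\sum_{\sigma=1}^2\sqrt{\alpha_\sigma\beta_\sigma}\,\kappa_\sigma.$$

Put $\ell_{b,\sigma}=\sqrt{\alpha_\sigma\beta_\sigma}\int_{I_b}\kappa_\sigma$. The arc $R(I_b)$ has length at most $\ell_{b,1}+\ell_{b,2}$, and $\ell_{b,\sigma}\ell_{b',\sigma}\le81\,\Delta_bA\,\Delta_{b'}F$. So (18) gives

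$$\min(\ell_{b_-,\sigma},\ell_{b,\sigma},\ell_{b_+,\sigma})\le C\sqrt\varepsilon.$$

For each of the two types, at most two of the five even indices can therefore have $\ell_{b,\sigma}>C\sqrt\varepsilon$. At least one index remains, and its arc has length at most $C\sqrt\varepsilon$.

*Step 6: counting.* Choose one such group in every run that satisfies (16). The chosen groups contain at least $n/44$ knots. By the first counting fact, at least $n/100$ grid points lie within $10\varepsilon$ of a family of at most $Cm$ arcs of length at most $C\sqrt\varepsilon$. These points are covered by $Cm\varepsilon^{-1/2}$ balls of radius $11\varepsilon$. The second fact gives $n/100\le Cm\varepsilon^{-1/2}\,n\varepsilon^d$. □

**Proof of Theorem 2.** *Lower bounds.* Put

$$M=\sum_{p\in\mathcal P}\sum_k\min(\|P_kp\|^2,1).$$

For $n\ge4$ we have $\|x^{(1)}\|\ge1$, so $M\ge1$. Select the blocks with $\|P_kp\|\ge1$ for some $p\in\mathcal P$. There are at most $M$ of them. The squared distances from the vectors $p\in\mathcal P$ to their span add up to at most $M$.

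By Theorem 1, the selected blocks consist of at most $n_*M$ pieces of a forest. Every piece has dimension at most $n_*$, so a node that is split into two subspaces has $\dim E_B\le2n_*$. Replace each such split by arbitrary elliptic lines. The selected blocks then lie in the span of at most $2n_*^2M$ lines of an elliptic factorisation. If no block was selected, take any one line.

Apply Proposition 2 with $\varepsilon^2=\max(M/n,n^{-2/d})$. It gives $M\varepsilon^{d-1/2}\ge c$. In either case of the maximum, $M\ge c\,n^{(2d-1)/(2d+3)}$. For a Haar factorisation we get $M\varepsilon^d\ge c$, and hence $M\ge c\,n^{d/(d+2)}$.

Some $p\in\mathcal P$ contributes at least $M/(d+1)$. Lemma 2, applied to this $p$, proves both lower bounds.

*Upper bounds.* Let $\ell$ be the power of $1/2$ with $n^{-1/(2d+3)}\le\ell<2n^{-1/(2d+3)}$. For large $n$ we have $\ell\le1/2$ and $N\ell^2\ge1$. Partition the cube into $m=\ell^{-(2d-1)}$ boxes, with side $\ell$ in the first direction and $\ell^2$ in the others. Each box contains $q=n/m$ grid points, and $1\le q\ell^4\le C$.

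In a box with centre $\bar x$, put $\zeta_i=(x_i^{(1)}-\bar x^{(1)})/\ell$. Then

$$0<|\zeta_i|<\tfrac12,\qquad \sum_i\zeta_i=0,\qquad \sum_i\zeta_i^2\ge q/16.$$

Make the box a root with one child. Split that child into the level sets of $\zeta$, with knots $1/\zeta$, and complete the forest arbitrarily. At a constant intensity, $u=0$ is a coordinate of this inner node, and its interval contains $[-1,1]$.

Let this coordinate be $-\beta$ and let the total intensity of the box be $q\alpha$. Fix all other coordinates at their values for $\lambda=1$. By (8),

$$\lambda_i=\alpha(1+\beta\zeta_i).$$

Give $\alpha$ and $\beta$ uniform priors on $[1,2]$ and $[-1,1]$, independently within and between boxes. This is a product prior.

For $f\in\mathcal F$, put $\alpha^*=f(\bar x)$ and $\beta^*=\ell\,\partial_1f(\bar x)/f(\bar x)$. These values lie in the prior intervals. Taylor's formula gives $f_i=\alpha^*(1+\beta^*\zeta_i)+O(\ell^2)$. The two log-likelihood factors are

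$$\sum_iX_i\log\alpha-q\alpha\qquad\text{and}\qquad\sum_iX_i\log(1+\beta\zeta_i).$$

Let $\mathcal L(t)$ be either of them, with $t^*=\alpha^*$ or $\beta^*$. On the prior interval, $\mathcal L''\le-Q$, where $Q=\frac49\sum_iX_i\zeta_i^2$. Integration by parts gives $E\{(t-t^*)\mathcal L'(t)\mid X\}\ge-1$, and concavity gives $(t-t^*)\mathcal L'(t)\le(t-t^*)\mathcal L'(t^*)-Q(t-t^*)^2$. It follows that

$$E\{(t-t^*)^2\mid X\}\le\min\Bigl(4,\ \frac2Q+\frac{\mathcal L'(t^*)^2}{Q^2}\Bigr).$$

We have $E_fQ\ge q/36$ and $\operatorname{Var}Q\le Cq$, so $P_f(Q<q/72)\le C/q$. Because $\sum_i\zeta_i=0$, the score $\mathcal L'(t^*)$ has mean $O(q\ell^2)=O(\sqrt q)$. Its variance is $O(q)$. Hence the expected posterior value of $(t-t^*)^2$ is at most $C/q$.

All intensities involved lie in $[1/2,3]$, where the Kullback-Leibler loss is bounded by a multiple of the squared error. Each box therefore contributes at most $Cq(\ell^4+1/q)\le C$ to the expected value of $n\,\mathrm{KL}$. The risk is at most $Cm/n\le Cn^{-4/(2d+3)}$.

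For Haar factorisations, use cubes of dyadic side $\ell\asymp n^{-1/(d+2)}$ as roots, and let only $\alpha$ vary. Now $f_i=\alpha^*+O(\ell)$ and $q\ell^2\asymp1$. The same calculation, with $Q=\sum_iX_i/4$, bounds the risk by $C\ell^{-d}/n\le Cn^{-2/(d+2)}$. □

**Proof of Theorem 3.** Let $f_j$ be the intensity when only $\theta_j$ is non-zero. As in Lemma 1, $\int\prod_{j\in S}(f_j-1)=0$ for finite sets $S$ with $|S|\ge2$. Differentiating at zero shows that the $W_j$ are orthogonal, and that products from three different levels have integral zero.

Work in complex $L^2$. Let $P_j$ be the projection onto $W_j$, and put $\bar P_l=\sum_{j\le l}P_j$ and $Q_l=I-\bar P_l$. By density, the range of $Q_l$ is the closed span of the $W_k$ with $k>l$. Therefore

$$Q_l(gw)=0\qquad(g\in V_{j-1},\ w\in W_j,\ j\le l).$$

Let $U_a$ be multiplication by $\exp(2\pi\mathrm ix^{(a)})$, and put

$$\eta_{j,l}=\max_a\max\bigl(\|Q_lU_aP_j\|,\|Q_lU_a^*P_j\|\bigr).$$

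Approximating the cosine and the sine from $V_{j-1}$ gives $\eta_{j,l}\le2\varepsilon_{j-1}$ for $j\le l$. For fixed $j$, we have $\eta_{j,l}\to0$ as $l\to\infty$, since $P_j$ has finite rank. We shall prove that

$$\|\bar P_l1\|^2\le C\sum_{j\le l}m_j^{1/d}\eta_{j,l}. \tag{19}$$

The left side tends to one. If the series in the theorem converged, the right side would tend to zero by dominated convergence. So (19) implies the theorem.

We use the Pólya urn flow of Levin and Peres (2010). Start a random path at $0\in\mathbb Z^d$, and let it move from $k$ to $k+\mathbf e_a$ with probability $(k_a+1)/(|k|_1+d)$. By induction, its position after $s$ steps is uniform on the $\binom{s+d-1}{d-1}$ non-negative vectors with $|k|_1=s$. Let $h_a(k)$ be the probability that the path uses the edge from $k$ to $k+\mathbf e_a$. Then

$$\sum_a\{h_a(k)-h_a(k-\mathbf e_a)\}=1_{\{k=0\}},\qquad \sum_{|k|_1=s}h_a(k)\le1,\qquad h_a(k)\le\frac{(d-1)!}{|k|_1^{\,d-1}}\quad(k\neq0).$$

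Let $H_a$ multiply the Fourier basis function $\varphi_k=\exp(2\pi\mathrm i\,k\cdot x)$ by $h_a(k)$. The first identity says that $\sum_a(H_a-U_aH_aU_a^*)$ is the projection onto the constants. Taking the trace against $\bar P_l$ gives

$$\|\bar P_l1\|^2=\sum_a\operatorname{Tr}\bigl\{U_a^*(U_a\bar P_l-\bar P_lU_a)H_a\bigr\}=\sum_a\sum_{j\le l}\operatorname{Tr}\bigl\{U_a^*(Q_lU_aP_j-P_jU_aQ_l)H_a\bigr\}. \tag{20}$$

An operator $T$ of rank at most $m$ satisfies $|\langle T\varphi_k,\varphi_k\rangle|\le\|T\|$ and $\sum_k|\langle T\varphi_k,\varphi_k\rangle|\le m\|T\|$. Use the first bound for $|k|_1<\rho=\lceil m^{1/d}\rceil$, and the second for the remaining $k$. This gives

$$|\operatorname{Tr}(TH_a)|\le\|T\|\bigl\{\rho+(d-1)!\,m\rho^{1-d}\bigr\}\le Cm^{1/d}\|T\|.$$

In (20), the operator in front of $H_a$ has rank at most $2m_j$ and norm at most $2\eta_{j,l}$. This proves (19). □
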